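# Ghosts on the Cube and on the Ball: Existence and Non-Existence of $L^p$ Projections along the Null Space of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameter distributions of a continuous-width neural network contain a large null space, whose elements are called *ghosts*. In a Hilbert norm, an orthogonal projection removes them. We determine how far this extends to polynomially weighted $L^p$ norms, $1\le p<\infty$, when the inputs range over a piecewise $C^1$ convex body $X\subset\mathbb R^m$. Let $m\ge3$, and let the activation be a ReLU power or a usual smooth activation such as tanh or GELU. Then a bounded linear projection along the ghosts exists if and only if $p=2$, or $p>1$ and $X$ is a polytope. Thus the cube admits every $1<p<\infty$, whereas the ball admits only $p=2$. The obstruction comes from Besicovitch sets, and it applies to every non-polynomial activation of polynomial growth. The restriction $m\ge3$ is sharp: for ReLU powers, every planar convex body admits every $1<p<\infty$.

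## 1 Introduction

An overparametrized network represents one function in many ways. Sonoda, Ishikawa and Ikeda (2021) described this redundancy for the integral representation $S$, which sends a parameter distribution $\gamma$ to a function. Their structure theorem splits $\gamma$ into a principal part $P[\gamma]$ and a ghost, where $P$ is an orthogonal projection. They use the splitting to describe lazy learning and to tighten a norm-based generalization bound for bounded inputs.

The splitting is useful because $P[\gamma]$ is determined linearly by the represented function and is no larger than $\gamma$. Hilbert geometry provides both properties. However, parameters are also measured in $L^p$ norms, which connect the kernel regime $p=2$ with the sparse regime $p=1$. We ask whether the two properties survive in $L^p$, up to a constant, on a bounded input domain $X$. Any linear projection is allowed, so a negative answer excludes every choice of ridgelet function and every other linear inversion formula.

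The answer depends on the shape of $X$. The cube and the ball are usually interchangeable in the analysis of networks, but here they behave differently in every dimension $m\ge3$. The reason is that a projection along the ghosts makes the indicators of hyperplane sections of $X$ into Fourier multipliers. A polygon is a multiplier for all $1<p<\infty$. A disc is one only for $p=2$, by Fefferman's (1971) argument with Besicovitch sets.

The Banach space splittings that we know of concern the whole input space (Ongie et al., 2020; Unser, 2023), where there is no boundary. Appendix A.1 reviews earlier work and credits the ideas we borrow.

### 1.1 Contributions of this study

**Classification (Theorem 5).** For piecewise $C^1$ convex bodies and $1\le p<\infty$, we decide when ghosts can be removed by a bounded linear projection. The result covers ReLU powers for $m\ge2$ and the usual smooth activations for $m\ge3$.

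**Section theorem (Theorem 6).** For every non-polynomial activation of polynomial growth, such a projection produces a Fourier multiplier on each hyperplane. Consequently, one curved $C^1$ piece of boundary rules it out when $m\ge3$ and $p\ne2$.

**Constructions (§4, §5).** For $1<p<\infty$, we construct bounded linear extension operators for network functions. They exist on convex polytopes for all these activations, and on arbitrary planar convex bodies for ReLU powers.

## 2 Preliminaries

This section defines the spaces and the two kinds of operators under study. Proofs are collected in Appendix B. The classical results (F1)–(F5) that they use are stated in Appendix A.2.

**Notations.** We write $\langle\cdot\rangle=(1+|\cdot|^2)^{1/2}$, $1/p+1/p'=1$, and $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$ in every dimension. The Schwartz space is $\mathcal S$. The operator $M(D)$ multiplies Fourier transforms by $M$, and $M$ is an *$L^p$ multiplier* if $M(D)$ is bounded on $L^p$. A *convex body* is a compact convex set with nonempty interior. Scalars are complex; the real case follows by complexifying and taking real parts.

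### 2.1 Integral representation

**Activations.** Throughout, $\sigma:\mathbb R\to\mathbb R$ is a Borel function, not a.e. equal to a polynomial, with $|\sigma(t)|\le C\langle t\rangle^k$ for an integer $k\ge0$. We call $\sigma$ *standard* if $\sigma(t)=t_+^k$ or $\sigma^{(k+1)}\in\mathcal S$. The step function, ReLU, tanh, sigmoid, Gaussian, softplus, GELU and SiLU are standard.

**Definition 1.** Fix $1\le p<\infty$ and $s>s_0:=k+(m+1)/p'$, and write $v=(a,b)\in\mathbb R^m\times\mathbb R$. Let $\mathcal G_p$ be the space with norm $\|\gamma\|=\|\langle v\rangle^s\gamma\|_{L^p(\mathbb R^{m+1})}$, and put
$$S[\gamma](x)=\int\gamma(a,b)\,\sigma(a\cdot x-b)\,da\,db .$$
The space of network functions is $\mathcal F_p=S[\mathcal G_p]$, with $\|f\|=\inf\{\|\gamma\|:S[\gamma]=f\}$. The space of *ghosts on $X$* is
$$\mathcal N(X)=\{\gamma\in\mathcal G_p:S[\gamma]=0\text{ on }X\}.$$

The weight makes the integral converge. By Hölder's inequality,
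$$\int\langle v\rangle^k|\gamma|\le C\|\gamma\|,\qquad |f(x)|\le C\langle x\rangle^k\|f\|. \tag{1}$$
Network functions are continuous, because $S[\gamma]$ is smooth for $\gamma\in C_c^\infty$. An invertible affine change of $x$ corresponds to an invertible linear change of $v$. Such changes therefore act boundedly and strongly continuously on $\mathcal F_p$.

For ReLU powers we also consider bounded parameters, $\gamma\in L^p(\mathcal V)$, where $\mathcal V$ is the unit ball of $\mathbb R^{m+1}$.

### 2.2 Ghost projections

**Definition 2.** A *ghost projection* for $X$ is a bounded linear projection $Q$ on $\mathcal G_p$ with kernel $\mathcal N(X)$. An *extension operator* for $X$ is a bounded linear operator $E$ on $\mathcal F_p$ such that $Ef=f$ on $X$, and $Ef=0$ whenever $f=0$ on $X$.

A bounded linear $Q$ is a ghost projection exactly when it annihilates $\mathcal N(X)$ and $S[Q\gamma]=S[\gamma]$ on $X$. Every ghost projection gives an extension operator through $E\,S[\gamma]=S[Q\gamma]$.

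### 2.3 Fourier expression and ridgelet transform

Following the Fourier method of Sonoda et al. (2021), we set
$$U[\gamma](x,\omega)=\int\gamma(a,b)e^{i\omega(a\cdot x-b)}da\,db=\hat\gamma(-\omega x,\omega).$$
Identities for $U$ that hold at every frequency pass to $S$, whatever the activation.

**Lemma 3.** Let $\gamma_1,\gamma_2\in\mathcal G_p$, and let $\mu_1,\mu_2$ be compactly supported complex measures on $\mathbb R^m$. If $\int U[\gamma_1](\cdot,\omega)\,d\mu_1=\int U[\gamma_2](\cdot,\omega)\,d\mu_2$ for all $\omega\ne0$, then $\int S[\gamma_1]\,d\mu_1=\int S[\gamma_2]\,d\mu_2$.

We use the known reconstruction formula (Sonoda and Murata, 2017) in the following form.

**Lemma 4.** There is $h\in C_c^\infty((0,\infty))$ such that the ridgelet transform
$$\widehat{R[f]}(\xi,\omega)=f(-\xi/\omega)\,h(\omega)$$
satisfies $S[R[f]]=f$ for every $f\in\mathcal S$, and for every $f\in C_c$ with $R[f]\in\mathcal G_p$. Moreover, $R:\mathcal S\to\mathcal S$ is continuous, so $\mathcal S$ embeds continuously in $\mathcal F_p$.

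## 3 Main results

### 3.1 Classification theorem

A convex body is *piecewise $C^1$* if finitely many connected $C^1$ hypersurfaces, each open in $\partial X$, have dense union in $\partial X$.

**Theorem 5.** Let $X\subset\mathbb R^m$ be a piecewise $C^1$ convex body, and let $1\le p<\infty$.

1. Let $m\ge3$. An extension operator exists if and only if $p=2$, or $p>1$ and $X$ is a polytope. If $\sigma$ is standard, the same condition characterizes the existence of a ghost projection.
2. Let $m=2$ and $\sigma(t)=t_+^k$. A ghost projection exists if and only if $p>1$.

For $\sigma(t)=t_+^k$, both statements also hold with $L^p(\mathcal V)$ in place of $\mathcal G_p$.

For example, take a standard activation, $m\ge3$ and $p\notin\{1,2\}$. The unit ball of the $\ell^r$ norm has a ghost projection exactly when $r=1$ or $r=\infty$.

### 3.2 Section theorem

The negative part needs neither convexity nor a standard activation.

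**Theorem 6.** Let $m\ge2$ and $1\le p<\infty$, and suppose that a compact set $X$ has an extension operator. Then on every hyperplane $H\cong\mathbb R^{m-1}$ there is an $L^p$ multiplier that equals $1$ a.e. on $H\cap\operatorname{int}X$ and $0$ a.e. on $H\setminus X$.

The proof uses functions that oscillate rapidly across $H$ and are concentrated near it. The norm of such a function is controlled by the $L^p$ norm of the Fourier transform of its amplitude on $H$. The activation contributes only a scalar factor, which cancels against the factor in the dual norm.

We say that $X$ *has a curved piece* if, in some orthonormal coordinates,
$$X\cap(D\times I)=\{(x',x_m)\in D\times I:x_m\le\Phi(x')\},$$
where $D$ is an open ball, $I$ is an open interval, and $\Phi:D\to I$ is $C^1$ and not affine. The closure of any bounded $C^1$ domain has a curved piece.

**Corollary 7.** A compact set $X$ has no extension operator, and hence no ghost projection, in either of the following cases:

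1. $m\ge3$, $p\ne2$, and $X$ has a curved piece;
2. $m\ge2$, $p=1$, and $X$ is a convex body.

## 4 Ghosts on polytopes

**Theorem 8.** If $1<p<\infty$, every convex polytope with nonempty interior has an extension operator.

Near each of its points, a polytope is a cone. We extend from a cone by an operator that commutes with positive dilations. In the Fourier expression, such an operator sees only the sign of $\omega$, so it lifts to an operator in the weight $a$ alone. The following lemma localizes the input and separates the two signs.

**Lemma 9.** Let $1<p<\infty$ and $\chi\in C_c^\infty(\mathbb R^m)$. There are bounded linear operators $L^\pm$ on $\mathcal G_p$ such that
$$S[L^+\gamma+L^-\gamma]=\chi\,S[\gamma],$$
and $U[L^\pm\gamma](x,\omega)=0$ unless $x\in\operatorname{supp}\chi$ and $\pm\omega>0$. In particular, multiplication by $\chi$ is bounded on $\mathcal F_p$.

An extension operator removes the ghosts on $X$ modulo the ghosts on $\mathbb R^m$. For standard activations, the remaining ambiguity can be removed too.

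**Lemma 10.** Let $X$ be compact.

1. If $\sigma(t)=t_+^k$ and $1\le p<\infty$, then $S:L^p(\mathcal V)\to\mathcal F_p$ has a bounded linear right inverse.
2. If $\sigma^{(k+1)}\in\mathcal S$, $1<p<\infty$ and $\chi\in C_c^\infty$, then $f\mapsto R[\chi f]$ is bounded from $\mathcal F_p$ to $\mathcal G_p$.

In both cases, an extension operator for $X$ yields a ghost projection.

## 5 Ghosts in the plane

In the Fourier expression, restricting inputs to $X$ means restricting $\hat\gamma$ to the cone $\{(-\omega x,\omega):x\in X\}$. Already for a disc, the indicator of this cone is a multiplier only for $p=2$. This suggests that Corollary 7(1) should also hold in the plane, but it does not.

**Theorem 11.** Let $m=2$, $\sigma(t)=t_+^k$ and $1<p<\infty$. Every convex body has a ghost projection.

Put $u_\theta=(\cos\theta,\sin\theta)$ and $\mathcal R^*g(x)=\int_0^{2\pi}g(\theta,u_\theta\cdot x)\,d\theta$. The key estimate moves the problem to $\partial X$, where it becomes a weighted inequality for the Hilbert transform.

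**Lemma 12.** Let $X\subset\mathbb R^2$ be a convex body and $1<q<2$. Suppose that $g_i(\theta,b)$, $i=1,2$, are $C^1$ in $b$, with $\sup_b(|g_i|+|\partial_bg_i|)$ integrable in $\theta$. Then
$$\Big|\int_X\mathcal R^*g_1\cdot\mathcal R^*\partial_bg_2\,dx\Big|\le C_q\|g_1\|_{L^q}\|g_2\|_{L^{q'}} .$$

In the plane, even the existence of an extension operator depends on the activation.

**Proposition 13.** Let $\sigma=\cos$ and $p\ne2$. The disc has no extension operator.

## 6 Discussion

**Minimum-norm solutions and nonlinear rules.** Removing ghosts orthogonally never increases the $L^2$ norm. On a ball of dimension at least three, it can increase each of the other $L^p$ norms by an arbitrarily large factor. Giving up linearity does not restore stability.

**Corollary 14.** Let $m\ge3$, let $X$ be compact with a curved piece, and let $1\le p<\infty$, $p\ne2$.

1. For $\sigma(t)=t_+^k$, the orthogonal projection of $L^2(\mathcal V)$ along the ghosts on $X$ is unbounded in the $L^p(\mathcal V)$ norm.
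2. For every activation in §2.1, the quotient map $\mathcal G_p\to\mathcal G_p/\mathcal N(X)$ has no Lipschitz right inverse.

The second statement covers every rule that assigns a representing distribution to each network function on $X$, including minimization of the $\mathcal G_p$ norm.

**Cases not settled.** We do not classify convex bodies with infinitely many facets, or curved planar bodies for activations such as tanh. On polytopes we construct a bounded projection, but we do not show that the orthogonal one is bounded. For non-standard activations, we obtain only an extension operator there.

## A Further backgrounds

### A.1 Earlier work and borrowed ideas

Sonoda et al. (2021) obtain the orthogonal splitting on $\mathbb R^m$, in a Hilbert space adapted to the activation. Ongie et al. (2020) recover the minimal parameter measure of a ReLU network on $\mathbb R^m$ by a linear formula, up to affine terms. Unser (2023) identifies the null space of Radon back-projection as a Banach complement. Celentano et al. (2021) study learning with $L^p$ norms on parameter distributions, and He and Tian (2026) place the corresponding ReLU$^k$ spaces between Sobolev spaces. To our knowledge, the dependence of the splitting on the shape of the input domain has not been identified before.

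Several of our tools are classical. Averaging a projection over a group is due to Rudin (1962) and Rosenthal (1966), and Proposition 13 is essentially their argument combined with Fefferman's theorem. High-frequency passage to a Euclidean multiplier appears in Kenig et al. (1982). The step from a curved multiplier to half-planes is Y. Meyer's lemma, published in Fefferman (1971). The formulas in B.5 and B.8 adapt the extension operators of Rychkov (1999) and Calderón (1961); what we prove is their boundedness on network spaces. The boundary identity in B.7 is a Euclidean relative of the identities of Pestov and Uhlmann (2004).

### A.2 Quoted results

**(F1)** (See Grafakos, 2008.) A bounded translation-invariant operator on $L^p(\mathbb R^d)$, $1\le p<\infty$, is $M(D)$ for some $M\in L^\infty$, and $M$ is continuous if $p=1$. Multiplier norms are invariant under invertible affine changes of variable. For $1<p<\infty$:

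- $L^p$ and $L^{p'}$ have the same multipliers.
- The restriction of a multiplier to almost every translate of a given subspace is a multiplier.
- Indicators of half-spaces are multipliers (M. Riesz).
- Functions with $|\partial^\alpha M(\xi)|\le C|\xi|^{-|\alpha|}$ for $|\alpha|\le d$ are multipliers, with norm controlled by $C$ (Mikhlin).

**(F2)** (Marcinkiewicz–Zygmund; see Grafakos, 2008.) If $T$ is bounded on $L^p$, then $\|(\sum|Tf_j|^2)^{1/2}\|_p\le C_p\|T\|\,\|(\sum|f_j|^2)^{1/2}\|_p$.

**(F3)** (Fefferman, 1971.) The disc is an $L^p$ multiplier only for $p=2$. More precisely, for $2<p<\infty$ no constant $C$ satisfies
$$\Big\|\Big(\sum|1_{H_j}(D)f_j|^2\Big)^{1/2}\Big\|_p\le C\Big\|\Big(\sum|f_j|^2\Big)^{1/2}\Big\|_p$$
for all finite families of half-planes $H_j\subset\mathbb R^2$ with $0\in\partial H_j$ and functions $f_j\in L^2\cap L^p$.

**(F4)** (Hunt et al., 1973.) If $w$ is an $A_r$ weight on the circle, $1<r<\infty$, then the truncated conjugate function operators are uniformly bounded on $L^r(w)$. The weight $|\sin\theta|$ is $A_r$ for $r>2$.

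**(F5)** (Godefroy and Kalton, 2003.) If a quotient map onto a separable Banach space has a Lipschitz right inverse, it has a bounded linear right inverse.

## B Theoretical details and proofs

### B.1 Lemmas 3 and 4

Push the measure $\gamma_i(v)\,dv\,d\mu_i(x)$ forward under $(v,x)\mapsto a\cdot x-b$. The hypothesis of Lemma 3 says that the two resulting measures have the same Fourier transform. They are therefore equal, and we integrate $\sigma$ against them, using (1).

For Lemma 4, the map $R:\mathcal S\to\mathcal S$ is continuous because $h$ has compact support away from $0$. We have $U[R[f]](x,\omega)=f(x)h(\omega)$. So for fixed $x$, the pushforward of $R[f]$ is $f(x)\hat h(t)\,dt/2\pi$, and
$$S[R[f]]=(2\pi)^{-1}\langle\hat\sigma,h\rangle f.$$
Since $\sigma$ is real and not a polynomial, the support of $\hat\sigma$ meets $(0,\infty)$. We can thus choose $h$ with $\langle\hat\sigma,h\rangle=2\pi$. ∎

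### B.2 Theorem 6

After a rigid motion, write $x=(t,y)\in\mathbb R\times\mathbb R^d$ with $d=m-1$ and $H=\{t=0\}$. Below, $n\to\infty$ and $\phi,\psi\in C_c^\infty(\mathbb R^d)$ are fixed.

**Step 1: profiles.** Let $\mathcal P$ consist of the functions
$$F(t)=\int c(\lambda,b)\,\sigma(\lambda t-b)\,|\lambda|^d\,d\lambda\,db,$$
normed by the infimum of $\|\langle(\lambda,b)\rangle^sc\|_{L^p(|\lambda|^dd\lambda\,db)}$. As in (1), $|F(t)|\le C\langle t\rangle^k\|F\|_{\mathcal P}$. A change of variables gives
$$\|F(\mu\,\cdot+\tau)\|_{\mathcal P}\le C\langle\tau\rangle^s\|F\|_{\mathcal P}\qquad(1/2\le\mu\le2). \tag{2}$$
For $G\in\mathcal S(\mathbb R)$, put $\|G\|_*=\sup\{|\int F\bar G|:\|F\|_{\mathcal P}\le1\}$.

Use the coordinates $v=(\lambda,\lambda\beta,b)$, in which $dv=|\lambda|^dd\lambda\,d\beta\,db$ and $\langle(\lambda,b)\rangle\le\langle v\rangle\le\langle\beta\rangle\langle(\lambda,b)\rangle$. The choice $\gamma=w(\beta)c(\lambda,b)$ shows that
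$$\Big\|\int w(\beta)F(t+\beta\cdot y)\,d\beta\Big\|\le\|\langle\beta\rangle^sw\|_p\,\|F\|_{\mathcal P}. \tag{3}$$
Conversely, $S[\gamma](t,y)=\int F_\beta(t+\beta\cdot y)\,d\beta$ with $\int\|F_\beta\|_{\mathcal P}^p\,d\beta\le\|\gamma\|^p$. Suppose that $g\in\mathcal S(\mathbb R^m)$ satisfies $\int g(t-\beta\cdot y,y)\,dy=\tilde w(\beta)G(t)$. Fubini's theorem and Hölder's inequality then give
$$\Big|\int f\bar g\Big|\le\|f\|\,\|\tilde w\|_{p'}\|G\|_*\qquad(f\in\mathcal F_p). \tag{4}$$

**Step 2: a dual wave packet.** Fix a nonzero $\eta\in C_c^\infty((-1,1))$ and let $\hat G(\omega)=\eta((\omega-n)/\sqrt n)$. Define $g_\psi$ by prescribing its Fourier transform in $t$ to be
$$\hat G(\omega)\,(\omega/n)^d\,\psi(\omega y/n).$$
Taking Fourier transforms in $t$ shows that $\int g_\psi(t-\beta\cdot y,y)\,dy=\hat\psi(n\beta)G(t)$. By (4),
$$\Big|\int f\bar g_\psi\Big|\le n^{-d/p'}\|f\|\,\|\hat\psi\|_{p'}\|G\|_* . \tag{5}$$
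Take $f=g_\psi$ for one nonzero $\psi$. Its $L^2$ norm is bounded below, and its $\mathcal F_p$ norm grows at most polynomially in $n$ by Lemma 4. Hence, for some $A$,
$$\|G\|_*\ge c\,n^{-A}. \tag{6}$$

**Step 3: a matching profile.** We construct $F\in\mathcal P$ such that, for large $n$ and every $l\ge0$,
$$\|F\|_{\mathcal P}\le C,\quad \Big|\int F\bar G\Big|\ge\tfrac14\|G\|_*,\quad \operatorname{supp}\hat F\subset\{|\omega-n|\le3\sqrt n\},\quad |\hat F^{(l)}|\le C_l\,n^{-l/4}. \tag{7}$$

Choose $F_0$ with $\|F_0\|_{\mathcal P}\le1$ and $|\int F_0\bar G|\ge\frac12\|G\|_*$. Multiply $\hat F_0$ by $\eta_1((\omega-n)/\sqrt n)$, where $\eta_1\in C_c^\infty((-2,2))$ equals $1$ on $[-1,1]$. Call the resulting function $F_1$. This operation is convolution with a kernel bounded in $L^1(\langle\tau\rangle^sd\tau)$. So $\|F_1\|_{\mathcal P}\le C$ by (2), and $\int F_1\bar G=\int F_0\bar G$. Since $|F_1|\le C\langle t\rangle^k$, every test function $\zeta$ satisfies
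$$|\langle\hat F_1,\zeta\rangle|\le C\sum_{i\le k+2}\|\zeta^{(i)}\|_1 . \tag{8}$$

Fix an integer $N>4A+2$. Take $\kappa\in C_c^\infty((-1,1))$ with integral $1$ and vanishing moments of orders $1,\dots,N-1$. Set
$$F(t)=\int\kappa_n(\mu)F_1(\mu t)\,d\mu,\qquad\kappa_n(\mu)=n^{3/4}\kappa\big(n^{3/4}(\mu-1)\big).$$
The norm bound in (7) follows from (2). The support condition holds because these dilations move the spectrum by $O(n^{1/4})$.

For $|\omega-n|\le n/2$, the value $\hat F(\omega)$ is the pairing of $\hat F_1$ with $\nu\mapsto\kappa_n(\omega/\nu)/\nu$. This function has size $O(n^{-1/4})$ and support of length $O(n^{1/4})$. Each derivative in $\omega$ or $\nu$ gains a factor $n^{-1/4}$. Thus (8) gives the last bound in (7).

Finally, put
$$J(\mu)=\int F_1(\mu t)\bar G(t)\,dt=(2\pi)^{-1}\big\langle\hat F_1,\overline{\hat G(\mu\,\cdot)}\big\rangle .$$
By (8), $|J^{(N)}|\le Cn^{(N+1)/2}$ on $[1/2,2]$. Taylor's formula gives
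$$\Big|\int F\bar G-J(1)\Big|\le Cn^{-3N/4}n^{(N+1)/2}=o(n^{-A}).$$
Together with (6), this completes (7).

**Step 4: a bounded form on $H$.** Define $f_\phi\in\mathcal S(\mathbb R^m)$ by prescribing its Fourier transform in $t$ to be $\hat F(\omega)\phi(\omega y/n)$. It has the form in (3), with $w(\beta)=(n/2\pi)^d\hat\phi(n\beta)$. By (3) and Plancherel's theorem,
$$\|f_\phi\|\le Cn^{d/p'}\big(\|\hat\phi\|_p+o(1)\big),\qquad\int f_\phi\bar g_\psi=\int F\bar G\cdot\int\phi\bar\psi . \tag{9}$$
Let $B(\phi,\psi)$ be the limit of
$$\int (Ef_\phi)\,\bar g_\psi\Big/\int F\bar G$$
along a fixed free ultrafilter on the integers $n$. By (5), (7) and (9), $B$ is a sesquilinear form with
$$|B(\phi,\psi)|\le C\|E\|\,\|\hat\phi\|_p\|\hat\psi\|_{p'}. \tag{10}$$

Put $O_0=H\setminus X$ and $O_1=H\cap\operatorname{int}X$. We claim that
$$B(\phi,\psi)=0\ \text{ if }\operatorname{supp}\phi\subset O_0,\qquad B(\phi,\psi)=\int\phi\bar\psi\ \text{ if }\operatorname{supp}\psi\subset O_1. \tag{11}$$
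Let $\zeta(t)$ be a smooth cutoff that equals $1$ near $0$ and has sufficiently small support. In the integrals defining $f_\phi$ and $g_\psi$, each integration by parts in $\omega$ gains $n^{-1/4}/|t|$. Hence every Schwartz seminorm of $(1-\zeta)f_\phi$ and $(1-\zeta)g_\psi$ decays faster than any power of $n$. Their supports in $y$ lie within $o(1)$ of $\operatorname{supp}\phi$ and $\operatorname{supp}\psi$, as do those of $f_\phi$ and $g_\psi$.

In the first case of (11), $\zeta f_\phi$ vanishes on $X$ for large $n$. So $Ef_\phi=E[(1-\zeta)f_\phi]$, and Lemma 4, (5) and (7) give $B=0$.

In the second case, $\zeta g_\psi$ is supported in $X$, where $Ef_\phi=f_\phi$. By (1) and (9), $\int(Ef_\phi-f_\phi)\bar g_\psi$ decays faster than any power of $n$. Now (6), (7) and (9) give the claim.

**Step 5: averaging.** Apply a translation-invariant mean on $\mathbb R^d$ to the bounded function
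$$z\mapsto B(e^{iz\cdot y}\phi,\ e^{iz\cdot y}\psi).$$
The averaged form still satisfies (10) and (11). It is also invariant under simultaneous translation of $\hat\phi$ and $\hat\psi$.

If $p>1$, it therefore defines, by density, a bounded translation-invariant operator on $L^p$ acting on $\hat\phi$. If $p=1$, it defines such an operator from $L^1$ into the finite measures. Translation is norm-continuous on its range, so the range lies in $L^1$.

By (F1), the averaged form equals $\int M\phi\bar\psi$ for an $L^p$ multiplier $M$. By (11), $M=0$ a.e. on $O_0$ and $M=1$ a.e. on $O_1$. ∎

### B.3 Corollary 7

In case 2, take $H$ through an interior point of $X$. The multiplier from Theorem 6 is a.e. the indicator of a convex body in $H$. It cannot be continuous, contrary to (F1).

In case 1, choose a segment in $D$ on which $\Phi$ is not affine. The same is true of all nearby parallel segments. Since $m\ge3$, there is a hyperplane $H$ containing the vertical two-dimensional plane over the segment. The multiplier from Theorem 6 equals $1_X$ a.e. on $H\cap(D\times I)$. This excludes $p=1$ by continuity, and by duality we may assume $p>2$.

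By the restriction property in (F1), we obtain an $L^p(\mathbb R^2)$ multiplier $M$ that agrees a.e., near the graph of a non-affine $C^1$ function, with the indicator of its subgraph. The normals of this graph contain an arc of directions.

Take points $y_j$ on the graph. As $r\to0$, the functions $M(y_j+r\,\cdot)$ converge boundedly and locally in measure to the indicators of the tangent half-planes $H_j$. Their operators are conjugates, by modulations, of the single operator $M(rD)$, whose norm does not depend on $r$. By (F2),
$$\Big\|\Big(\sum|M(y_j+rD)f_j|^2\Big)^{1/2}\Big\|_p\le C\Big\|\Big(\sum|f_j|^2\Big)^{1/2}\Big\|_p .$$
For $f_j\in L^2\cap L^p$, convergence in $L^2$ and Fatou's lemma give the inequality in (F3) for all half-planes with normals in the arc. Finitely many rotations of the arc cover the circle, so the inequality holds for all half-planes. This contradicts (F3). ∎

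### B.4 Lemma 9

Fix an even integer $N>s$. We first record a summation bound. Let $r_j=2^jr$, where $j$ ranges over indices with $r_j\ge c>0$. Since $0<s<N$,
$$\sum_j(\langle v\rangle/r_j)^s\langle v/r_j\rangle^{-N}\le C$$
uniformly in $v$ and $r$. Hölder's inequality in $j$ therefore gives, for any functions $u_j$,
$$\Big\|\sum_j|u_j|\Big\|^p\le C\sum_jr_j^{sp}\,\big\|\langle v/r_j\rangle^Nu_j\big\|_p^p . \tag{12}$$

Let $\gamma_j$ be the restriction of $\gamma$ to $2^j\le\langle v\rangle<2^{j+1}$, for $j\ge0$. Choose a smooth $\vartheta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and put
$$M^\pm(\xi,\omega)=\chi(-\xi/\omega)\,\vartheta(\pm\omega),\qquad u_j^\pm=M^\pm(2^jD)\gamma_j .$$
We have $|\partial^\alpha M^\pm|\le C_\alpha\langle(\xi,\omega)\rangle^{-|\alpha|}$. By Mikhlin's theorem and the Leibniz rule, $M^\pm(D)$ is bounded for the norm $\|\langle v\rangle^N\cdot\|_p$. Rescaling gives
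$$\|\langle2^{-j}v\rangle^Nu_j^\pm\|_p\le C\|\gamma_j\|_p . \tag{13}$$
By (12), the series $\sum_ju_j^\pm$ converge in $\mathcal G_p$, with norms at most $C\|\gamma\|$. Moreover,
$$U[u_j^\pm](x,\omega)=\chi(x)\,\vartheta(\pm2^j\omega)\,U[\gamma_j](x,\omega).$$

Write $1-\vartheta(\omega)-\vartheta(-\omega)=\int\varphi(\tau)e^{i\omega\tau}d\tau$ with $\varphi\in\mathcal S$, and put $\gamma_j^0(a,b)=\int\gamma_j(a,b+2^j\tau)\varphi(\tau)\,d\tau$. Lemma 3, applied to point masses, gives
$$\chi S[\gamma_j]=S[u_j^++u_j^-]+\chi S[\gamma_j^0].$$
Here $S[\gamma_j^0]$ is the network with distribution $\gamma_j$ and activation $\sigma_j(t)=\int\sigma(t+2^j\tau)\varphi(\tau)\,d\tau$. This activation satisfies $|\sigma_j^{(l)}(t)|\le C_l2^{-jl}(2^j+|t|)^k$. Hence $|\partial^\alpha S[\gamma_j^0]|\le C_\alpha2^{jk}\|\gamma_j\|_1$ on $\operatorname{supp}\chi$.

By (1), the map $\gamma\mapsto f_0:=\chi\sum_jS[\gamma_j^0]$ is continuous from $\mathcal G_p$ to $\mathcal S$. The operators
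$$L^+\gamma=R[f_0]+\sum_ju_j^+,\qquad L^-\gamma=\sum_ju_j^-$$
have the required properties. ∎

### B.5 Theorem 8

**Step 1: extension from a cone.** Let $\Gamma$ be a closed convex polyhedral cone with nonempty interior. Take $\eta\in C_c^\infty$ supported in $-\Gamma$ with $\int\eta=1$, and an integer $N>s$. Define
$$\hat\varphi=\hat\eta\,(1-\hat\eta^2)^N,\qquad\hat\psi(a)=-2(N+1)\,a\cdot\nabla\hat\eta(a).$$
Both $\varphi$ and $\psi$ are test functions supported in $-\Gamma$, because $-\Gamma$ is closed under addition. Also,
$$\hat\psi(ta)\hat\varphi(ta)=t\frac{d}{dt}\big(1-\hat\eta(ta)^2\big)^{N+1}.$$
With $\varphi_t=t^{-m}\varphi(\cdot/t)$, and likewise $\psi_t$, this gives $f=\int_0^\infty\psi_t*\varphi_t*f\,dt/t$ in $L^2$. Put
$$E_\Gamma f=\int_0^\infty\psi_t*\big(1_\Gamma\cdot(\varphi_t*f)\big)\,\frac{dt}t .$$
On the Fourier side, $\widehat{E_\Gamma f}=\mathcal E\hat f$, where
$$\mathcal Ec=\int_0^\infty\hat\psi(t\,\cdot)\;T\big[\hat\varphi(t\,\cdot)c\big]\,\frac{dt}t,\qquad T\hat f=\widehat{1_\Gamma f}.$$

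The operator $T$ is a finite product of half-space multipliers, so it is bounded on $L^q$ for $1<q<\infty$. Let $0\le r\le s$. Since $\hat\psi\in\mathcal S$ vanishes at $0$, the integral $\int(|ta|^r|\hat\psi(ta)|)^{q'}dt/t$ is bounded in $a$. Hölder's inequality in $t$ gives
$$\big\||a|^r\mathcal Ec\big\|_q^q\le C\int_0^\infty t^{-rq}\big\|\hat\varphi(t\,\cdot)c\big\|_q^q\,\frac{dt}t\le C\big\||a|^rc\big\|_q^q . \tag{14}$$
The last step uses $|\hat\varphi(a)|\le C\min(|a|^N,|a|^{-1})$. Applied to tails, the same estimate shows that the integrals converge in norm.

Thus $E_\Gamma$ is bounded on $L^2$, and it commutes with positive dilations. By the supports of $\varphi$ and $\psi$, the function $E_\Gamma f$ depends only on $f|_\Gamma$ and equals $f$ a.e. on $\Gamma$.

**Step 2: lifting to parameters.** We show that $f\mapsto E_\Gamma(\chi f)$ is bounded on $\mathcal F_p$ for $\chi\in C_c^\infty$. Let $f=S[\gamma]$ and $\gamma^\pm=L^\pm\gamma$. Let $\mathcal E^+=\mathcal E$, and let $\mathcal E^-$ be its conjugate by the reflection $a\mapsto-a$. Applying these operators in the variable $a$, set
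$$\tilde\gamma=\mathcal E^+\gamma^++\mathcal E^-\gamma^- .$$
The weight $\langle v\rangle^s$ is comparable to $|a|^s+\langle b\rangle^s$. So (14), with $r=s$ and $r=0$, gives $\|\tilde\gamma\|\le C\|\gamma\|$.

Fix $\omega>0$. The integrals $c^\pm=\int\gamma^\pm(\cdot,b)e^{-i\omega b}db$ converge in $L^p(\mathbb R^m)$, so they commute with $\mathcal E^\pm$. Lemma 9 gives $c^-=0$. The function
$$U[\gamma^+](x,\omega)=\int c^+(a)e^{i\omega a\cdot x}da$$
is bounded and compactly supported in $x$, so $c^+\in L^2$. Since $E_\Gamma$ commutes with dilations,
$$U[\tilde\gamma](\cdot,\omega)=E_\Gamma\,U[\gamma^++\gamma^-](\cdot,\omega).$$
Reflecting $a$ proves the same identity for $\omega<0$.

For $g\in C_c^\infty$, apply Lemma 3 with $d\mu_1=g\,dx$ and $d\mu_2=1_{\operatorname{supp}\chi}E_\Gamma^{\mathsf T}g\,dx$, where $E_\Gamma^{\mathsf T}$ is the transpose on $L^2$. It gives $\int g\,S[\tilde\gamma]=\int g\,E_\Gamma(\chi f)$. Hence $E_\Gamma(\chi f)=S[\tilde\gamma]$ a.e., as required.

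**Step 3: gluing.** Cover $X$ by finitely many open balls $B_i$ on which $X$ coincides with a translated polyhedral cone $\Gamma_i\supset X$. Take $\chi_i\in C_c^\infty(B_i)$ with $\sum\chi_i=1$ on $X$. Using the translated operators, put
$$Ef=\sum_iE_{\Gamma_i}(\chi_if).$$
This operator is bounded on $\mathcal F_p$. It satisfies $Ef=f$ a.e. on $X$, hence everywhere on $X$ by continuity. If $f=0$ on $X$, then each $\chi_if$ vanishes on $\Gamma_i$, so $Ef=0$. ∎

### B.6 Lemma 10

**Part 1.** Let $\mathcal Z$ be the space of functions on $\mathbb S^{m-1}\times\mathbb R$ with norm $\|\langle\beta\rangle^{s_0}g\|_p$. For $\gamma\in\mathcal G_p$, put $g(u,\beta)=\int_0^\infty r^{m+k}\gamma(ru,r\beta)\,dr$. Since $dv=r^m\,dr\,du\,d\beta$, Hölder's inequality in $r$ gives $\|g\|_{\mathcal Z}\le C\|\gamma\|$. By homogeneity,
$$S[\gamma](x)=S_0[g](x):=\int g(u,\beta)\,(u\cdot x-\beta)_+^k\,du\,d\beta . \tag{15}$$
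The map $\gamma\mapsto g$ has a bounded right inverse with values in $L^p(\mathcal V)$, namely
$$\gamma(ru,r\beta)=\langle\beta\rangle^{m+k+1}\eta(r\langle\beta\rangle)\,g(u,\beta),$$
where $\eta\in C_c^\infty((0,1))$ and $\int r^{m+k}\eta(r)\,dr=1$. Thus $S_0:\mathcal Z\to\mathcal F_p$ is bounded and onto. It remains to show that its kernel is complemented.

Consider the bounded projection
$$\Pi g(u,\beta)=\tfrac12\big(g(u,\beta)-(-1)^kg(-u,-\beta)\big).$$
If $\Pi g=0$, then $S_0[g]$ is a polynomial of degree at most $k$, because $t_+^k+(-1)^k(-t)_+^k=t^k$ for $t\ne0$. On the other hand, for $\hat\phi\in C_c^\infty(\mathbb R^m\setminus\{0\})$, Fourier transformation in $\beta$ gives
$$\int S_0[g]\,\bar\phi=\frac{k!}{\pi}\int_{\mathbb S^{m-1}}\int_0^\infty\widehat{\Pi g}(u,\omega)\,(i\omega)^{-k-1}\,\overline{\hat\phi(\omega u)}\,d\omega\,du .$$
So $S_0[g]=0$ implies $\Pi g=0$. Therefore $\ker S_0$ is a closed subspace of finite codimension in $\ker\Pi$, and it is complemented.

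**Part 2.** Let $f=S[\gamma]$. In the notation of B.4, $\chi f=f_0+\sum_jS[u_j]$ with $u_j=u_j^++u_j^-$. Lemma 4 controls $R[f_0]$.

Away from $0$, the distribution $\hat\sigma$ is a Schwartz function times $\omega^{-k-1}$. Since $U[u_j]$ vanishes for $|\omega|<2^{-j}$,
$$S[u_j](x)=\frac1{2\pi}\int\hat\sigma(\omega')\,U[u_j](x,\omega')\,d\omega' .$$
Substituting $x=-\xi/\omega$ and $\omega'=\mu\omega$ gives, with $c=1/\max\operatorname{supp}h$,
$$\widehat{R[S[u_j]]}(\xi,\omega)=\int_{2^j|\mu|\ge c}h_\mu(\omega)\,\hat u_j(\mu\xi,\mu\omega)\,d\mu,\qquad h_\mu(\omega)=\frac{\omega h(\omega)\hat\sigma(\mu\omega)}{2\pi}.$$
The function $\hat u_j(\mu\,\cdot)$ is the Fourier transform of $u_{j,\mu}=|\mu|^{-m-1}u_j(\cdot/\mu)$. By (13), and (12) with $r_j=2^j|\mu|$,
$$\Big\|\sum_{j:\,2^j|\mu|\ge c}|u_{j,\mu}|\Big\|\le C|\mu|^{s-(m+1)/p'}\|\gamma\| .$$
Multiplication by $h_\mu$ is convolution in $b$ with a kernel whose $L^1(\langle b\rangle^sdb)$ norm is at most $C_l|\mu|^{-k-1}\langle\mu\rangle^{-l}$, for every $l$. For large $l$, Minkowski's inequality gives
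$$\Big\|\sum_j\big|R[S[u_j]]\big|\Big\|\le C\|\gamma\|\int|\mu|^{s-s_0-1}\langle\mu\rangle^{-l}d\mu\le C\|\gamma\| .$$
Taking the infimum over $\gamma$ proves part 2.

**The projection.** Let $\Lambda$ be the right inverse from part 1, or the map $f\mapsto R[\chi f]$ with $\chi=1$ on $X$. In both cases $S[\Lambda f]=f$ on $X$. Hence $Q=\Lambda ES$ is a ghost projection. ∎

### B.7 Lemma 12

Write $G_i(\theta,x)=g_i(\theta,u_\theta\cdot x)$ and $u_\theta^\perp=(-\sin\theta,\cos\theta)$. Then
$$u_\theta^\perp\cdot\nabla_x\big[G_1(\theta,x)G_2(\theta',x)\big]=\sin(\theta'-\theta)\,G_1(\theta,x)\,\partial_bg_2(\theta',u_{\theta'}\cdot x).$$
Let $\nu$ be the outer normal of $\partial X$ and $d\ell$ arc length. By the divergence theorem and dominated convergence, the integral in the lemma equals
$$\lim_{\varepsilon\to0}\int_{\partial X}\int_0^{2\pi}(u_\theta^\perp\cdot\nu)\,G_1(\theta,x)\int_{|\sin(\theta'-\theta)|>\varepsilon}\frac{G_2(\theta',x)}{\sin(\theta'-\theta)}\,d\theta'\,d\theta\,d\ell(x). \tag{16}$$

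For fixed $x$, the weight $w=|u_\theta^\perp\cdot\nu|$ is a translate of $|\sin\theta|$, and it has period $\pi$. Moreover,
$$\frac1{\sin\theta}=\frac12\cot\frac\theta2-\frac12\cot\frac{\theta+\pi}2 .$$
So the innermost operator is a combination of a truncated conjugate function operator, its rotation by $\pi$, and an operator with bounded kernel. Since $q'>2$, (F4) and the embedding $L^{q'}(w)\subset L^1$ bound it on $L^{q'}(w)$, uniformly in $\varepsilon$ and $x$. By Hölder's inequality, the absolute value of (16) is at most
$$C_q\|G_1\|_{L^q(w\,d\theta\,d\ell)}\,\|G_2\|_{L^{q'}(w\,d\theta\,d\ell)} .$$
For fixed $\theta$, we have $w\,d\ell=|d(u_\theta\cdot x)|$ along $\partial X$. By convexity, almost every value of $u_\theta\cdot x$ is taken at most twice. The two norms are thus at most $2^{1/q}\|g_1\|_q$ and $2^{1/q'}\|g_2\|_{q'}$. ∎

### B.8 Theorem 11

For $p=2$, use the orthogonal projection. Otherwise, by Lemma 10, it suffices to construct an extension operator. Put
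$$j=1\ \text{ if }p<2,\qquad j=0\ \text{ if }p>2,\qquad N=k+2-j.$$
Let $\mathcal R$ be the Radon transform, which is the transpose of $\mathcal R^*$.

**Step 1: the formula.** Choose a disc $B(x_*,2r)\subset X$, and cover $X$ by finitely many discs $B(x_i,r)$. Take $\chi_i\in C_c^\infty(B(x_i,r))$ with $\sum\chi_i=1$ on $X$, and $\eta_i\in C_c^\infty(B(x_i-x_*,r))$ with integral $1$. For smooth $f$, Taylor's formula reads
$$f(x)=\sum_{|\alpha|<N}\frac{y^\alpha}{\alpha!}\partial^\alpha f(x-y)+N\sum_{|\alpha|=N}\frac{y^\alpha}{\alpha!}\int_0^1t^{N-1}\partial^\alpha f(x-ty)\,dt .$$
Averaging against $\eta_i(y)$ gives $f=\sum_{|\alpha|\le N}K_{i,\alpha}*\partial^\alpha f$. For $|\alpha|<N$ the kernels are test functions, and for $|\alpha|=N$,
$$\hat K_{i,\alpha}(\xi)=\frac N{\alpha!}\int_0^1t^{N-1}\,\widehat{y^\alpha\eta_i}(t\xi)\,dt .$$
In all cases, the derivatives of order $l$ of $\hat K_{i,\alpha}$ are $O(\langle\xi\rangle^{-N-l})$. Define
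$$E_0f=\sum_i\chi_i\sum_{|\alpha|\le N}K_{i,\alpha}*(1_X\partial^\alpha f).$$
If $x\in X\cap\operatorname{supp}\chi_i$, every point $x-ty$ used above lies in $X$, by convexity. Hence $E_0f=f$ on $X$.

**Step 2: the estimate.** Let $f=S_0[g]$ as in (15), where $g$ is the convolution in $\beta$ of an element of $\mathcal Z$ with a test function. Then $f=\mathcal R^*F$, with $F(\theta,b)=\int g(u_\theta,\beta)(b-\beta)_+^k\,d\beta$ smooth in $b$. On bounded intervals of $b$, the derivatives $\partial_b^lF$ with $l\le k+1$ have $L^p$ norms at most $C\|g\|_{\mathcal Z}$. Also $\partial^\alpha f=\mathcal R^*(u_\theta^\alpha\partial_b^{|\alpha|}F)$.

Cut off smoothly in $b$ outside the range of $u_\theta\cdot x$, $x\in X$. For $|\alpha|\le N$, we obtain the following representations on $X$.

- If $p<2$, then $\partial^\alpha f=\mathcal R^*g_1$ with $\|g_1\|_p\le C\|g\|_{\mathcal Z}$.
- If $p>2$, then $\partial^\alpha f=\mathcal R^*\partial_bg_2$ with $\|g_2\|_p\le C\|g\|_{\mathcal Z}$. For $\alpha=0$, use a primitive of $F$.

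Apply Lemma 12 with $q=\min(p,p')$, letting the other function range over test functions. By duality,
$$\big\|\partial_b^j\,\mathcal R(1_X\partial^\alpha f)\big\|_p\le C\|g\|_{\mathcal Z}. \tag{17}$$

By the Fourier slice theorem, $K_{i,\alpha}*(1_X\partial^\alpha f)=\mathcal R^*\tilde F$, where
$$\tilde F=(4\pi)^{-1}\hat K_{i,\alpha}(u_\theta D_b)\,|D_b|\,\mathcal R(1_X\partial^\alpha f).$$
For $0\le l\le k+1$, the symbols $\omega^{l-j}|\omega|\hat K_{i,\alpha}(\omega u_\theta)$ satisfy Mikhlin's condition uniformly in $\theta$, because $0\le l-j+1\le N$. Thus (17) gives $\|\partial_b^l\tilde F\|_p\le C\|g\|_{\mathcal Z}$.

Choose a cutoff $\zeta(b)$ that equals $1$ on the range of $u_\theta\cdot x$, $x\in\operatorname{supp}\chi_i$. On this support,
$$\mathcal R^*\tilde F=S_0\big[\partial_b^{k+1}(\zeta\tilde F)/k!\big].$$
Lemma 9 now gives $\|E_0f\|\le C\|g\|_{\mathcal Z}$.

**Step 3: passage to the limit.** Let $\rho_\varepsilon$ be a smooth, radial, compactly supported approximate identity. For any $f=S_0[g]$, the function $f*\rho_\varepsilon$ is represented by a mollification of $g$ in $\beta$. These mollifications converge to $g$ in $\mathcal Z$. By Step 2, applied also to their differences, the limit
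$$Ef=\lim_{\varepsilon\to0}E_0(f*\rho_\varepsilon)$$
exists in $\mathcal F_p$ and defines a bounded linear operator. It satisfies $Ef=f$ on $X$, and $Ef=0$ if $f$ vanishes near $X$.

Suppose that $f$ vanishes on $X$. For $0<\mu<1$, the function $f(x_*+\mu(x-x_*))$ vanishes near $X$, and it converges to $f$ in $\mathcal F_p$ as $\mu\to1$. Hence $Ef=0$. ∎

### B.9 Proposition 13

Put $r=s-1/p'$. For $\sigma=\cos$, we have $S[\gamma](x)=\int c(a)e^{ia\cdot x}da$ with
$$c(a)=\tfrac12\int\big(\gamma(a,b)e^{-ib}+\gamma(-a,b)e^{ib}\big)db .$$
Hölder's inequality gives $\|\langle a\rangle^rc\|_p\le C\|\gamma\|$. Conversely, a given $c$ arises from
$$\gamma(a,b)=2c(a)e^{ib}\langle a\rangle^{-1}\eta(b/\langle a\rangle),$$
where $\hat\eta\in C_c^\infty((-1,1))$ and $\hat\eta(0)=1$. So $\|f\|$ is comparable to $\|\langle a\rangle^r\hat f\|_p$.

Suppose that $E$ is an extension operator for the disc $X$. For $\phi,\psi\in C_c^\infty(\mathbb R^2)$, let $B(\phi,\psi)$ be an ultrafilter limit of
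$$\int E(e^{inx_1}\phi)\,\overline{e^{inx_1}\psi}\,dx .$$
The weights contribute factors $n^r$ and $n^{-r}$, which cancel. So $B$ satisfies (10), and it satisfies (11) with $O_0=\mathbb R^2\setminus X$ and $O_1=\operatorname{int}X$. By Step 5 of B.2, $1_X$ is an $L^p$ multiplier, contrary to (F3). ∎

### B.10 Theorem 5 and Corollary 14

Suppose that a piecewise $C^1$ convex body has no curved piece. Then each of its finitely many boundary pieces lies in a supporting hyperplane, and these hyperplanes cover $\partial X$. Every ray from an interior point leaves $X$ through one of them. Hence $X$ is the intersection of the corresponding half-spaces, so it is a polytope.

For $p=2$, the orthogonal projection is a ghost projection. The remaining cases of Theorem 5 follow from Corollary 7, Theorems 8 and 11, and Lemma 10.

For $\sigma(t)=t_+^k$, let $\Lambda$ be the right inverse in Lemma 10(1). The formulas $Q=\Lambda ES$ and $E=SQ\Lambda$ show that a ghost projection on $L^p(\mathcal V)$ exists exactly when an extension operator does. This proves the last sentence of Theorem 5.

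For Corollary 14(1), first let $p>2$. Then $L^p(\mathcal V)\subset L^2(\mathcal V)$, so boundedness would make the orthogonal projection a ghost projection on $L^p(\mathcal V)$. This contradicts Corollary 7. The case $1<p<2$ follows by self-adjointness, and $p=1$ by interpolation with $L^2$.

For Corollary 14(2), a Lipschitz right inverse would give a bounded linear one by (F5). Composing it with the quotient map would give a ghost projection, again contradicting Corollary 7. ∎
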